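\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\bx}{\bar{\bm{x}}}
\newcommand{\bw}{\bar{\bm{w}}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\artanh}{artanh}

\title{Weighted Sharpness Learns Two-Component Gaussian Mixtures\\
from Very Noisy Labels at the Low-Degree Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted Sharpness-Aware Minimization (WSAM) attaches a weight $\gamma$ to sharpness, with $\gamma=1/2$ giving SAM. We show that this weight can change the exponent of the sample complexity. We study one-pass logistic regression with batch size one on a symmetric mixture of two Gaussians in $\R^d$. The mixture has constant separation and an unknown, well-conditioned covariance. Each label is correct with probability $(1+\beta)/2$, where $\beta$ is small and at least $d^{-3/4}$. Let $s$ be the perturbation radius times the typical input norm. If $(2\gamma-1)\cosh s>1$, then WSAM with a suitable step size comes within $O(\beta^{2/3})$ of the Bayes error after $O(d\beta^{-4/3})$ examples. For $d^{-3/4}\ll\beta\ll1$, this improves on both the supervised rate $d\beta^{-2}$ and the rate $d^2$ of known efficient clustering methods. If $(2\gamma-1)\cosh s<1$, and in particular for SAM at every radius, the iterates on whitened data stay at chance level for $\widetilde\Omega(d\beta^{-2})$ steps, for all step sizes in a polynomial range. Finally, no low-degree polynomial estimator improves on $d\beta^{-4/3}$ by more than a power of its degree.
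\end{abstract}

\section{Introduction}

Sharpness-Aware Minimization (SAM) \cite{sam} trains a model on the worst loss in a ball around its weights. Some of its largest gains occur when labels are noisy \cite{baek}. Yue et al.\ \cite{wsam} treated the increase of the loss over this ball as a regularizer with a weight of its own:
\begin{equation}\label{eq:wsam}
L^{WSAM}(\w)=L(\w)+\frac{\gamma}{1-\gamma}\Big(\max_{\|\bm\delta\|\le\rho}L(\w+\bm\delta)-L(\w)\Big),\qquad\gamma\in[0,1).
\end{equation}
Their label-noise experiments selected $\gamma$ between $0.91$ and $0.93$, far from the value $1/2$ that gives SAM. Their convergence and generalization bounds give no reason to prefer such weights. This leaves open what a large weight can do that no choice of radius can, and how much it can gain.

We answer both questions in a standard model. The inputs come from two Gaussians with opposite means and a common unknown covariance, and a label is correct with probability $(1+\beta)/2$. Estimating the class means from the labels takes about $d\beta^{-2}$ examples. Ignoring the labels and clustering the inputs takes about $d^2$ examples with known efficient methods \cite{ddw}. To our knowledge, the smaller of these two was the best guarantee for an efficient algorithm.

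WSAM does better than both. Averaged over a uniformly random label, its logistic loss is convex whenever $\gamma\le1/2$. For every larger weight, a large enough radius turns this average into a double well, which rewards directions in which the inputs split into two clusters. The labels then only need to supply a small correlation with the right direction, and the sharpness term amplifies it. Our contributions are the following.
\begin{itemize}
\item We find the exact boundary $(2\gamma-1)\cosh s=1$ at which the double well appears, where $s$ is the radius in units of the score (Lemma~\ref{lem:phase}).
\item Above the boundary, one pass of SGD with WSAM and batch size one reaches excess error $O(\beta^{2/3})$ from $O(d\beta^{-4/3})$ examples. This holds for small $\beta\ge d^{-3/4}$, constant separation, and every well-conditioned covariance (Theorem~\ref{th:upper}).
\item Below the boundary, the same algorithm needs $d\beta^{-2}/\log^{11}d$ examples on whitened inputs. This covers SAM with any schedule of radii, with weight decay, and with any step sizes in $[d^{-10},d^{10}]$ (Theorem~\ref{th:sam}).
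\item On whitened inputs, polynomial estimators of low degree $D$ need $\min\{d\beta^{-4/3},d^2\}/O(D^6)$ examples (Theorem~\ref{th:ld}). The exponent reached by WSAM is therefore the low-degree threshold of the problem.
\end{itemize}

\section{Related Work}

WSAM \cite{wsam} is closely related to GSAM \cite{gsam} and to the gradient-norm penalty of Zhao et al.\ \cite{zhao}, which combine the same two gradients. Baek et al.\ \cite{baek} observed that per-example SAM on a linear model shifts each margin by $\rho\|\x\|$ and so up-weights examples of low loss. We start from their identity. Chen et al.\ \cite{chen} separate SAM from SGD in two-layer convolutional networks, and Schliserman et al.\ \cite{svk} give convex problems on which SAM generalizes poorly. Splitting a loss into even and odd parts is a known device for noisy labels \cite{patrini}. Long and Servedio \cite{ls} showed that label noise can make convex potentials inconsistent. The cost of convexity in our model is instead a larger sample size.

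For unlabeled mixtures with unknown covariance, Davis et al.\ \cite{ddw} show that nearly linearly many examples suffice statistically, give an efficient method using about $d^2$, and conjecture that the gap is inherent. Mao and Wein \cite{mw} prove a related low-degree bound for detection. Wang et al.\ \cite{cure} cluster with a purpose-built double-well loss. Their guarantee requires components of positive excess kurtosis, which excludes Gaussians. Frei et al.\ \cite{frei} amplify a constant-accuracy classifier by self-training. Yi et al.\ \cite{yi} study how noisy labels affect the computational cost of testing in sparse mixtures.

Our division of the trajectory into a search phase and a descent phase follows Ben Arous et al.\ \cite{bgj}. The idea that a weak low-order signal can unlock a higher-order one appears in tensor PCA with side information \cite{rm} and in the mixed cumulant model of Bardone and Goldt \cite{bg}, where the signal strengths are constants. The framework for low-degree estimation is due to Schramm and Wein \cite{sw} and was extended by Sohn and Wein \cite{sohn}. We use their notion of correlation, and bound it by repeated integration by parts on the sphere.

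\section{Preliminary}

\subsection{Notation}
Vectors are bold, and $\|\cdot\|$ is the Euclidean norm of a vector or tensor. The letter $G$ denotes a standard normal variable independent of everything else, and $Q(t)=\Pr(G>t)$. We write $\sigma(z)=1/(1+e^{-z})$ and $\ell(z)=\log(1+e^{-z})$. Positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, depend only on parameters declared fixed, and never on $d$ or $\beta$.

\subsection{Gaussian Mixtures with Noisy Labels}
The true class $y^\star$ is uniform on $\{\pm1\}$, and $\x\sim\mathcal N(y^\star\bm\nu,\Sigma)$ with $\Sigma\succ0$ and $\bm\nu\neq0$. The observed label $y$ is $y^\star$ flipped independently with probability $(1-\beta)/2$. Put
\[
P=\E\,\x\x^T,\qquad \mu=\|P^{-1/2}\bm\nu\|\in(0,1),\qquad \vv=P^{-1/2}\bm\nu/\mu .
\]
The separation $\mu$ is fixed throughout. We call the inputs \emph{whitened} if $P=\I$. In that case their second moments say nothing about $\vv$.

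For the analysis only, let $\bx=P^{-1/2}\x$ and $\bw=P^{1/2}\w$, so that $\ip\w\x=\ip\bw\bx$. The part of $\bx$ orthogonal to $\vv$ is standard Gaussian. It is independent of the labels and of $\xi=\ip\bx\vv$, and $\xi\sim\mathcal N(\mu y^\star,1-\mu^2)$ given $y^\star$. Thus $\xi$ is symmetric, $\E\xi^2=1$ and $\E\xi^4=3-2\mu^4$. We use the coordinates
\[
a=\ip\bw\vv,\qquad N=\|\bw\|^2,\qquad r=\sqrt{N-a^2},\qquad\theta=a/\sqrt N .
\]
The error on clean labels is
\begin{equation}\label{eq:err}
\err(\w)=\Pr\big(y^\star\ip\w\x\le0\big)=Q\Big(\mu\theta\big/\sqrt{1-\mu^2\theta^2}\Big).
\end{equation}
It is Lipschitz in $\theta$, equals $1/2$ at $\theta=0$, and equals the Bayes error $\err_*$ at $\theta=1$.

\section{Algorithm}

\subsection{Details of WSAM for Logistic Regression}
Algorithm~\ref{alg} is Algorithm~3 of \cite{wsam} with one fresh example per step. We drop the numerical stabilizer from the normalization, since the gradient is almost surely nonzero. We also allow a weight decay factor $c_t$, which is used only to strengthen the lower bound.

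\begin{algorithm}[ht]
\caption{One-pass SGD with WSAM}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\w_1$, weights $\gamma_t$, radii $\rho_t$, step sizes $\alpha_t$, decay factors $c_t$
\FOR{$t=1,2,\dots$}
\STATE Draw $(\x_t,y_t)$ and let $\ell_t(\w)=\ell(y_t\ip\w{\x_t})$
\STATE $\tilde{\bm g}_t=\nabla\ell_t(\w_t)$ and $\bm g_t=\nabla\ell_t(\w_t+\rho_t\tilde{\bm g}_t/\|\tilde{\bm g}_t\|)$
\STATE $\w_{t+1}=c_t\w_t-\alpha_t\big(\tilde{\bm g}_t+\frac{\gamma_t}{1-\gamma_t}(\bm g_t-\tilde{\bm g}_t)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\lambda=\gamma/(1-\gamma)$, $z=\ip\w\x$ and $S=\rho\|\x\|$. The ascent step lowers the margin $yz$ by $S$, so it solves the inner problem in Eq.~\eqref{eq:wsam} exactly. The WSAM loss of one example is $\phi_S(yz)$, where
\[
\phi_S(z)=(1-\lambda)\ell(z)+\lambda\ell(z-S),\qquad
\omega_S(z):=-\phi_S'(z)=\sigma(-z)+\lambda\big(\sigma(S-z)-\sigma(-z)\big).
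\]
Note that $\sigma(-z)\le\omega_S(z)\le1+\lambda$. Let $\Phi_S$ and $\Psi_S$ be the even parts of $\phi_S$ and $\omega_S$. The update is
\begin{equation}\label{eq:update}
\w_{t+1}=c_t\w_t+\alpha_t\Omega_t\x_t,\qquad\Omega=y\,\omega_S(yz)=-\Phi_S'(z)+y\Psi_S(z).
\end{equation}
We have $\Psi_S\ge1/2$ and $\Phi_S'(\pm\infty)=\pm1/2$. All derivatives of $\omega_S(z)$ in $(z,S)$ are bounded. The function $\Phi_S$ is the part of the loss that does not depend on the label.

\begin{lemma}[Phase boundary]\label{lem:phase}
If $(2\gamma-1)\cosh S\le1$, then $\Phi_S$ is convex. Otherwise there is $z_0>0$ such that $\Phi_S''<0$ for $|z|<z_0$ and $\Phi_S''>0$ for $|z|>z_0$. In the second case, $\Phi_S''/\sigma'$ is strictly increasing in $|z|$.
\end{lemma}

\begin{proof}
We have $\Phi_S''(z)=(1-\lambda)\sigma'(z)+\frac\lambda2(\sigma'(z-S)+\sigma'(z+S))$ and $\sigma'(z)=1/(2+2\cosh z)$. With $u=\cosh z$ and $k=\cosh S$, this gives
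\[
\frac{\Phi_S''(z)}{\sigma'(z)}=1-\lambda+\lambda\cdot\frac{1+u}{u+k}\cdot\frac{1+uk}{u+k}.
\]
Both fractions are nondecreasing in $u$, and strictly increasing if $k>1$. The right side tends to $1+\lambda(k-1)>0$ as $u\to\infty$. At $u=1$ it equals $1-\lambda\frac{k-1}{k+1}$, which is negative exactly when $(2\gamma-1)k>1$.
\end{proof}

When $P$ is well conditioned and $\rho=s/\sqrt{\tr P}$, the shift $S$ concentrates at $s$. We call $(\gamma,s)$ \emph{supercritical} if $(2\gamma-1)\cosh s>1$ and \emph{subcritical} if $(2\gamma-1)\cosh s<1$. SAM has the largest weight that is subcritical at every radius.

\subsection{Toy Example}
Take $\gamma=0.9$, which is supercritical for $s>\log2$, and whitened inputs. The following heuristic explains the exponent and is not used in the proofs. In the time variable $\alpha t$, and with constants omitted, the overlap obeys
\[
\dot\theta\approx\beta+\theta^3-\alpha d\,\theta .
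\]
The three terms come from the labels, the double well, and the gradient noise. The drift stays positive if $\alpha d\ll\beta^{2/3}$. Escape then takes time $\int d\theta/(\beta+\theta^3)\asymp\beta^{-2/3}$, which is about $d\beta^{-4/3}$ steps. Without the cubic term one needs $\alpha d\lesssim\beta$ and time $1/\beta$, which is $d\beta^{-2}$ steps. For $\beta=d^{-1/2}$, the supervised and unsupervised rates are both $d^2$, while WSAM uses $d^{5/3}$ examples.

\section{Theoretical Analysis}

\subsection{Landscape of WSAM}
Fix a supercritical pair $(\gamma,s)$ and write $\Phi=\Phi_s$, $\Psi=\Psi_s$. Define
\[
F(\bw)=\E\,\Phi(\ip\bw\bx)=\E\,\Phi(a\xi+rG),\qquad h=\E\,\Phi''(a\xi+rG),\qquad h_0(N)=\E\,\Phi''(\sqrt NG).
\]
As a function of $(a,r)$, $F$ does not depend on $d$ or $P$.

\begin{lemma}[Landscape]\label{lem:land}
The following hold.
\begin{enumerate}
\item The function $h_0$ has a unique zero $q_*>0$, and $h_0'>0$ on $(0,q_*]$. The minimum of $F$ on $\{a=0\}$ is $F_0=\E\,\Phi(\sqrt{q_*}G)$.
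\item We have $\nabla F=h\bw-\Gamma\vv$ for a scalar $\Gamma$. For $|a|\le1$,
\begin{gather*}
h=h_0(N)+O(a^4),\qquad\Gamma=\tfrac23\mu^4h_0'(N)a^3+O(|a|^5),\\
F=\E\,\Phi(\sqrt NG)-\tfrac16\mu^4h_0'(N)a^4+O(a^6).
\end{gather*}
\item Let $F_*=\min F$. For each $\delta>0$ there is $c>0$ such that, wherever $F\le F_0-\delta$,
\[
|a|\ge c,\qquad\|\nabla F\|^2\ge c(F-F_*),\qquad F-F_*\ge cr^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $h_0(0)=\Phi''(0)<0$ and $\sqrt{2\pi N}h_0(N)\to\int\Phi''=1$ as $N\to\infty$, so a zero exists. Suppose that $N>0$ and $h_0(N)\le0$, and put $J=\Phi''-h_0(N)$. Then $J/\sigma'$ is strictly increasing in $|z|$ and $\E J(\sqrt NG)=0$. So $J$ has the sign of $|z|-z_1$ for some $z_1>0$. Differentiating the Gaussian density gives
\[
2Nh_0'(N)=\E\big[(G^2-1)J(\sqrt NG)\big]=\E\big[(G^2-z_1^2/N)J(\sqrt NG)\big]>0 .
\]
This proves the claims about $h_0$. The last claim follows from $\frac{d}{dN}\E\,\Phi(\sqrt NG)=h_0(N)/2$.

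(2) Gaussian integration by parts orthogonally to $\vv$ gives the formula for $\nabla F$, with $\Gamma=ah-\E[\xi\Phi'(a\xi+rG)]$. Taylor expansion in $a$ yields
\[
\Gamma=\tfrac16(3-\E\xi^4)\,a^3\,\E\,\Phi''''(rG)+O(|a|^5).
\]
Here $3-\E\xi^4=2\mu^4$ and $\E\,\Phi''''(rG)=2h_0'(N)+O(a^2)$. For $h$ and $F$, compare with the same expansions when $\xi$ is replaced by an independent standard normal variable. Odd moments vanish in both, and the first moment that differs is the fourth.

(3) We first show that every critical point with $a>0$ has $h>0$. Put $q=r^2+(1-\mu^2)a^2$ and $H(p)=\E\,\Phi''(p+\sqrt qG)$. Since $\Phi$ is even, $F=\E\,\Phi(\mu a+\sqrt qG)$ and $h=H(\mu a)$. At fixed $r$,
\[
\partial_aF=\mu\int_0^{\mu a}H(p)\,dp+(1-\mu^2)\,a\,h .
\]
The number $H(p)$ is a positive multiple of
\[
\int_0^\infty\Phi''(z)\,e^{-z^2/(2q)}\,\frac{\cosh(pz/q)}{\cosh(pz_0/q)}\,dz .
\]
For $p>0$, the derivative of the last ratio in $p$ has the sign of $z-z_0$, as does $\Phi''(z)$. So the integral is strictly increasing in $p\ge0$. If $h\le0$, it follows that $H<0$ on $[0,\mu a)$, and hence $\partial_aF<0$. Thus a critical point with $a>0$ has $h>0$. Since $\partial_rF=hr$, it also has $r=0$.

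Next consider $f(a)=F(a\vv)$ for $a>0$. Let $\varphi$ be the density of $\xi$, and put
\[
k(t)=\int_t^\infty u\varphi(u)\,du,\qquad e(t)=-\frac{tk'(t)}{k(t)}=\frac{t^2\varphi(t)}{k(t)} .
\]
We claim that $e$ is strictly increasing on $(0,\infty)$. The function
\[
-\frac{\varphi'(t)}{\varphi(t)}=\frac{t-\mu\tanh(\mu t/(1-\mu^2))}{1-\mu^2}
\]
is strictly convex for $t>0$, vanishes at $0$, and tends to infinity. So for some $t_1\ge0$ it is negative on $(0,t_1)$, and positive and increasing after $t_1$. On $(0,t_1)$, $\varphi$ increases and $k$ decreases, so $e$ increases. After $t_1$, the ratio $\varphi(ut)/\varphi(t)$ decreases in $t$ for each $u>1$. Since $1/e(t)=\int_1^\infty u\,\varphi(ut)/\varphi(t)\,du$, the claim follows.

Now $f'(a)=2\int_0^\infty\Phi''(z)k(z/a)\,dz$. At any zero of $f'$ we therefore have
\[
af''(a)=2\int_0^\infty\Phi''(z)\,k(z/a)\,\big(e(z/a)-e(z_0/a)\big)\,dz>0 .
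\]
So $f'$ has at most one positive zero.

Regard $F$ as a smooth function of $(a,r)\in\R^2$, even in each variable. It is coercive, and $F_*<F_0$ by (2). Hence its only critical points off $\{a=0\}$ are two global minima $(\pm a_*,0)$. Their Hessian is $\operatorname{diag}(f''(a_*),h)\succ0$. The set $\{F\le F_0-\delta\}$ is compact and avoids $\{a=0\}$. The three inequalities follow by Taylor expansion near the minima and by compactness elsewhere.
\end{proof}

\subsection{Sample Complexity of WSAM}
Fix $\kappa\ge1$ and assume in this subsection that $\kappa^{-1}\I\preceq P\preceq\kappa\I$ and $\rho=s/\sqrt{\tr P}$.

\begin{lemma}[Mean update]\label{lem:drift}
Uniformly in $\bw$, and with the error measured in Euclidean norm,
\[
\E[\Omega\bx]=-\nabla F+\beta(M_1\vv+M_2\bw)+O(1/d).
\]
Here $\|M_1\vv+M_2\bw\|\le C$, $|M_2|\le C$, and $M_1=\mu\,\E\Psi(rG)+O(|a|)$.
\end{lemma}

\begin{proof}
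Let $\Omega^0$ be $\Omega$ with $S$ replaced by $s$, and let $\Delta=\bx^TP\bx/\tr P-1$. Then $S=s\sqrt{1+\Delta}$, so $\Omega=\Omega^0+\Delta\Omega^1+O(\Delta^2)$, where $\Omega^1$ is a bounded function of $(z,y)$. Also $\E\Delta^4=O(d^{-2})$.

Take a unit vector $\bm e$, and let $\bx_\parallel$ be the projection of $\bx$ on the span of $\vv,\bw,\bm e$. The rest of $\bx$ is an independent standard Gaussian. Hence $\E[\Delta\mid\bx_\parallel,y]=O((1+\|\bx_\parallel\|^2)/d)$, and so $\E[(\Omega-\Omega^0)\ip{\bm e}\bx]=O(1/d)$.

By Eq.~\eqref{eq:update}, $\E[\Omega^0\bx]=-\nabla F+\beta\,\E[y^\star\Psi(z)\bx]$. The last expectation has bounded norm because $\E\bx\bx^T=\I$. Gaussian integration by parts writes it as $M_1\vv+M_2\bw$, with $M_2=\E[y^\star\Psi'(z)]$ and $M_1=\E[y^\star\xi\Psi(z)]-aM_2$. The estimate for $M_1$ follows from $\E[y^\star\xi]=\mu$.
\end{proof}

\begin{theorem}[Above the boundary]\label{th:upper}
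Fix $\mu$, $\kappa$, a supercritical pair $(\gamma,s)$, and $q_0\in(0,q_*]$. For every sufficiently small fixed $\varepsilon>0$ there are $\beta_0,d_0,C>0$ with the following property. Let $d\ge d_0$, $d^{-3/4}\le\beta\le\beta_0$ and $\kappa^{-1}\I\preceq P\preceq\kappa\I$. Run Algorithm~\ref{alg} with
\[
\gamma_t=\gamma,\qquad\rho_t=\frac{s}{\sqrt{\tr P}},\qquad\alpha_t=\alpha=\frac{\varepsilon\beta^{2/3}}d,\qquad c_t=1,\qquad\w_1\sim\mathcal N\Big(0,\frac{q_0}{\tr P}\I\Big).
\]
Then, with probability at least $1-1/d$,
\[
\err(\w_t)\le\err_*+C\beta^{2/3}\qquad\text{for all }\ Cd\beta^{-4/3}\le t\le d^3 .
\]
\end{theorem}

The algorithm does not whiten the data. Apart from the bound $\kappa$, its tuning uses $P$ only through $\tr P=\E\|\x\|^2$.

\begin{proof}
Put $\tilde h=h-\beta M_2$ and $\tilde\Gamma=\Gamma+\beta M_1$. By Lemma~\ref{lem:drift},
\begin{equation}\label{eq:dyn}
\bw_{t+1}=\bw_t+\alpha\Omega_tP\bx_t=\bw_t+\alpha P\big(-\tilde h_t\bw_t+\tilde\Gamma_t\vv\big)+O(\alpha/d)+\alpha\bm\zeta_t .
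\end{equation}
The $\bm\zeta_t$ are martingale differences. Since $\Omega_t$ is bounded, they are conditionally sub-Gaussian in every direction, with a constant parameter.

By Lemma~\ref{lem:land}(1), there is an interval $\mathcal I=[q_0/2,q_1]$ with $q_1>q_*$ on which $h_0'\asymp1$. We will choose small constants $a_0$ and $\varepsilon$, then $\beta_0$, and then $d_0$. The constants $c,C$ in Steps 1 and 2 do not depend on these choices.

\medskip\noindent\emph{Step 1: a good event.}
Let $\eta=d^{-1/2}\log d$ and $\vv_j=(P/(2\kappa))^j\vv$, so that $\|\vv_j\|\le2^{-j}$. Gaussian tail bounds, the sub-Gaussian Azuma inequality and a union bound show that the following hold with probability at least $1-1/d$.
\begin{itemize}
\item $|N_1-q_0|\le\eta$, and $|\ip{\bw_1}{\vv_j}|\le\eta$ for $0\le j\le\log_2d$.
\item $\|\bx_t\|^2\le2d$ for all $t\le d^3$.
\item For all $t'<t\le d^3$,
\begin{equation}\label{eq:azuma}
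\Big|\alpha\sum_{i=t'}^{t-1}\ip{\bm p_i}{\bm\zeta_i}\Big|\le C\alpha\sqrt{(t-t')\log d},
\end{equation}
where $\bm p_i$ is any of the bounded predictable sequences $\bw_i\mathbf 1\{N_i\in\mathcal I\}$, $\nabla F(\bw_i)$, or $\vv_j$ with $j\le\log_2d$.
\end{itemize}
The rest of the proof is deterministic on this event. We record one consequence. For any numbers $k_j\asymp1$, the weights $\prod_{j=i+1}^{t-1}(1-\alpha k_j)$ are at most $Ce^{-c\alpha(t-i)}$, and their increments in $i$ are at most $C\alpha e^{-c\alpha(t-i)}$. Summation by parts and Eq.~\eqref{eq:azuma} give
\begin{equation}\label{eq:disc}
\Big|\alpha\sum_{i=t'}^{t-1}\ip{\bm p_i}{\bm\zeta_i}\prod_{j=i+1}^{t-1}(1-\alpha k_j)\Big|\le C\sqrt{\alpha\log d}\le\varepsilon\beta^{2/3}.
\end{equation}
The last inequality holds for large $d$ because $\beta^{1/3}\ge d^{-1/4}$.

\medskip\noindent\emph{Step 2: the search phase.}
Define the accumulated signal and its expected speed by
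\[
A_t=\alpha\,\vv^TP\vv\sum_{i<t}\tilde\Gamma_i,\qquad\pi_t=\beta+A_t^3 .
\]
Let $t_*$ be the first time at which $A_t\ge a_0$. We prove by induction that, for $t\le t_*$,
\begin{equation}\label{eq:ind}
N_t\in\mathcal I,\qquad A_t\ge0,\qquad|a_t-A_t|\le A_t/2+\sqrt\beta .
\end{equation}
This holds at $t=1$, since $\eta=o(\sqrt\beta)$. Suppose that it holds for all $i<t$, where $t\le t_*$.

\emph{The signal.} For $i<t$ we have $|a_i|\le2a_0$. Lemmas~\ref{lem:land}(2) and~\ref{lem:drift} show that $\Gamma_i$ is $a_i^3$ times a factor in $[c,C]$, and that $M_1\asymp1$. If $A_i\ge4\sqrt\beta$, then $a_i\asymp A_i$. Otherwise $|a_i|^3+A_i^3=O(\beta^{3/2})$. In both cases $\tilde\Gamma_i\asymp\pi_i$, and so $A_{i+1}-A_i\asymp\alpha\pi_i$.

In particular $A_i$ and $\pi_i$ increase up to time $t$. The sequence $A_i$ spends at most $1+C\beta^{-2/3}/\alpha$ steps below $\beta^{1/3}$. It spends at most $1+C4^{-j}\beta^{-2/3}/\alpha$ steps in $[2^j\beta^{1/3},2^{j+1}\beta^{1/3}]$, and only $O(\log d)$ values of $j$ occur. Therefore
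\begin{equation}\label{eq:time}
0\le A_t\le2a_0,\qquad\alpha\sum_{i<t}\pi_i\le CA_t,\qquad\alpha t\le C\beta^{-2/3}.
\end{equation}
The last bound keeps $t$ below $d^3$.

\emph{The norm.} For $i<t$ we have $\tilde h_i=h_0(N_i)+O(\pi_i)$. Expanding the squared norm in Eq.~\eqref{eq:dyn} gives
\[
N_{i+1}-q_*=(1-\alpha k_i)(N_i-q_*)+\alpha\,O(\pi_i+\alpha d)+2\alpha\ip{\bw_i}{\bm\zeta_i}.
\]
Here $k_i$ is $2\bw_i^TP\bw_i$ times a value of $h_0'$ on $\mathcal I$, so $k_i\asymp1$. Recall that $\alpha d=\varepsilon\beta^{2/3}$. Unrolling and using Eq.~\eqref{eq:disc}, we get for all $i\le t$
\begin{equation}\label{eq:norm}
N_i-q_*=\Pi_i\,(N_1-q_*)+O(\pi_i+\varepsilon\beta^{2/3}),\qquad0<\Pi_i\le e^{-c\alpha(i-1)} .
\end{equation}
Hence $N_t\in\mathcal I$ when $a_0$ and $\beta_0$ are small. Together with Eq.~\eqref{eq:time}, this also gives
\begin{equation}\label{eq:h}
|\tilde h_i|\le C\big(e^{-c\alpha i}+\pi_i+\varepsilon\beta^{2/3}\big)\quad(i<t),\qquad\alpha\sum_{i<t}|\tilde h_i|\le C .
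\end{equation}

\emph{The overlap.} The matrix $P$ couples $a_t$ to all the numbers $\ip{\bw_t}{\vv_j}$, so we control them together. Take the inner product of Eq.~\eqref{eq:dyn} with $\vv_j$ and sum. For $j\le\log_2d$ and $t'\le t$,
\begin{equation}\label{eq:overlap}
\ip{\bw_{t'}}{\vv_j}=\frac{\vv_j^TP\vv}{\vv^TP\vv}A_{t'}-2\kappa\alpha\sum_{i<t'}\tilde h_i\ip{\bw_i}{\vv_{j+1}}+O(\eta).
\end{equation}
The error collects the initial value, the martingale, and a term $O(\alpha t/d)$. Each is $O(\eta)$ by Step 1, Eq.~\eqref{eq:time} and $\beta\ge d^{-3/4}$. For larger $j$ the left side is $O(1/d)$. Thus $B_i=\sup_j|\ip{\bw_i}{\vv_j}|$ satisfies
\[
B_{t'}\le C(A_{t'}+\eta)+C\alpha\sum_{i<t'}|\tilde h_i|B_i .
\]
Gr\"onwall's inequality and Eq.~\eqref{eq:h} give $B_i\le C(A_i+\eta)$ for $i\le t$.

We substitute this into Eq.~\eqref{eq:overlap} with $j=0$. Since $A_i\le C\alpha i\,\pi_t$, we have $\alpha\sum_{i<t}e^{-c\alpha i}A_i\le C\pi_t$. Using Eqs.~\eqref{eq:time} and~\eqref{eq:h} for the other terms,
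\[
|a_t-A_t|\le C\big(\eta+\pi_t+A_t^2+\varepsilon A_t\big)\le C(\eta+\beta)+C(a_0+\varepsilon)A_t\le\sqrt\beta+A_t/2 .
\]
This completes the induction.

By Eq.~\eqref{eq:time}, $\alpha t_*\le C\beta^{-2/3}$. Also $\alpha t_*\ge c\beta^{-2/3}$, because $A_i$ has to cross $[0,\beta^{1/3}]$ in increments of size $O(\alpha\beta)$. For small $\beta_0$, Eqs.~\eqref{eq:ind} and~\eqref{eq:norm} now give $a_{t_*}\asymp a_0$ and $|N_{t_*}-q_*|\le Ca_0^3$. By Lemma~\ref{lem:land}(1) and (2),
\[
F(\bw_{t_*})\le F_0-ca_0^4+Ca_0^6\le F_0-2\delta
\]
for a constant $\delta>0$, once $a_0$ is small.

\medskip\noindent\emph{Step 3: the descent phase.}
Constants may now depend on $\delta$. The Hessian of $F$ has operator norm at most $\sup|\Phi''|$. Whenever $F(\bw_t)\le F_0-\delta$, Lemmas~\ref{lem:drift} and~\ref{lem:land}(3) give
\begin{align*}
F(\bw_{t+1})-F(\bw_t)&\le-c\alpha\|\nabla F(\bw_t)\|^2+C\alpha(\beta+\alpha d)+\alpha\ip{\nabla F(\bw_t)}{\bm\zeta_t}\\
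&\le-c\alpha\big(F(\bw_t)-F_*\big)+C\alpha\beta^{2/3}+\alpha\ip{\nabla F(\bw_t)}{\bm\zeta_t}.
\end{align*}
Unroll this from $t_*$ using Eq.~\eqref{eq:disc}. Up to and including the first exit from $\{F\le F_0-\delta\}$,
\[
F(\bw_t)-F_*\le e^{-c\alpha(t-t_*)}\big(F(\bw_{t_*})-F_*\big)+C\beta^{2/3}.
\]
If $C\beta_0^{2/3}\le\delta$, no exit occurs by time $d^3$. Then $|a_t|\ge c$ throughout. Each step changes $a_t$ by $O(\alpha\sqrt d)=o(1)$, so $a_t$ stays positive.

For $t\ge t_*+\beta^{-2/3}/\alpha$ we obtain $F(\bw_t)-F_*\le C\beta^{2/3}$. Lemma~\ref{lem:land}(3) then gives $1-\theta_t\le Cr_t^2\le C\beta^{2/3}$. Since $\beta^{-2/3}/\alpha=d\beta^{-4/3}/\varepsilon$, the theorem follows from Eq.~\eqref{eq:err}.
\end{proof}

\subsection{Sample Complexity of SAM}
A convex $\Phi_S$ also responds to the fourth moment of the inputs, so a lower bound has to exclude amplification by that route. The proof shows that any such gain is accompanied by a decrease of $\log\|\w\|$, which has only a logarithmic range.

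\begin{theorem}[Below the boundary]\label{th:sam}
Fix $\mu$, and let $P=\I$ and $d^{-3/4}\le\beta\le1/2$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\gamma_t\in[0,1/2]$ and $\rho_t\ge0$ are arbitrary;
\item[(b)] $\gamma_t=\gamma$ and $\rho_t=s/\sqrt d$ for a fixed subcritical pair $(\gamma,s)$.
\end{enumerate}
Let $\alpha_t\in[d^{-10},d^{10}]$ and $c_t\in[1/2,1]$. All schedules may depend on past examples. Let $\w_1$ be independent of the data, with a uniformly random direction and norm in $[d^{-10},d^{10}]$. For large $d$, with probability at least $1-1/d$, Algorithm~\ref{alg} satisfies
\[
\Big|\err(\w_t)-\frac12\Big|\le\frac C{\log^3d}\qquad\text{for all }\ t\le T:=\Big\lfloor\frac{d\beta^{-2}}{\log^{11}d}\Big\rfloor .
\]
\end{theorem}

\begin{proof}
Let $\Lambda=\log d$, and let $t_*$ be the first time at which $\theta_t^2>\Lambda^{-6}$. By Eq.~\eqref{eq:err}, it suffices to show that $\Pr(t_*\le T)\le1/d$. We use the potential
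\[
Y_t=\|\w_t\|\exp(\Lambda^8\theta_t^2).
\]

\noindent\emph{Step 1: truncation.}
Consider a step $t<t_*$ and drop its index. Let $\bm n=\w/\|\w\|$ and write $\vv=\theta\bm n+\sqrt{1-\theta^2}\,\bm e$, with $\bm e$ a unit vector orthogonal to $\bm n$. In this proof, put
\[
z=\ip\x{\bm n},\qquad u=\ip\x{\bm e},\qquad V=\|\x-z\bm n\| .
\]
The event
\[
|z|\le\Lambda,\qquad|u|\le\Lambda,\qquad|V^2-d|\le\Lambda\sqrt d
\]
fails with probability at most $Ce^{-c\Lambda^2}$. We draw each example conditionally on this event, which changes the law of the stopped run by $o(1/d)$ in total variation. At a further cost of $o(1/d)$, we assume $\theta_1^2\le\Lambda^{-6}/4$.

On this event $\Phi_S$ is convex by Lemma~\ref{lem:phase}; in case (b) we use $S=s+o(1)$. Given $\x$, each label still has probability between $(1-\beta)/2$ and $(1+\beta)/2$.

\medskip\noindent\emph{Step 2: the signal in the inputs.}
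We claim that
\begin{equation}\label{eq:cond}
\big|\E[u\mid z,V]\big|\le C\Lambda^{-4}|\theta z| .
\end{equation}
Before truncation, the law of $u$ given $(z,y^\star)$ is Gaussian with mean $k(y^\star-\mu\theta z)$ and variance $(1-\mu^2)/(1-\mu^2\theta^2)$, where $k=\mu\sqrt{1-\theta^2}/(1-\mu^2\theta^2)$. Also $\E[y^\star\mid z]=\tanh(\mu\theta z/(1-\mu^2\theta^2))$. Since $|\theta z|\le1$, the density $p$ of $u$ given $z$ satisfies
\begin{gather*}
\int u\,p(u)\,du=k\Big(\tanh\frac{\mu\theta z}{1-\mu^2\theta^2}-\mu\theta z\Big)=O\big(\theta^2\Lambda^2|\theta z|\big),\\
|p(u)-p(-u)|\le C|\theta z|\,e^{-cu^2}.
\end{gather*}
The variable $V^2-u^2$ is $\chi^2_{d-2}$ and independent of $(z,u)$. Conditioning on $V$ and truncating therefore multiplies $p$, up to normalization, by the even function
\[
\Xi(u)=(1-u^2/V^2)^{d/2-2}\,e^{u^2/2}\,\mathbf 1\{|u|\le\Lambda\}.
\]
On $[-\Lambda,\Lambda]$ we have $\Xi=1+O(\Lambda^3/\sqrt d)$. So the normalization is $1+o(1)$, and
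\[
\int u(\Xi-1)p\,du=\frac12\int u\,(\Xi-1)\big(p(u)-p(-u)\big)\,du=O\big(|\theta z|\Lambda^3/\sqrt d\big).
\]
This proves Eq.~\eqref{eq:cond}.

\medskip\noindent\emph{Step 3: the geometry of one update.}
Put
\[
R=c_t\|\w_t\|,\qquad\tau=\alpha_t\Omega V/R,\qquad U=\sqrt{1-\theta^2}\,u/V .
\]
Then $\w_{t+1}/R=(1+\tau z/V)\bm n+\tau(\x-z\bm n)/V$. Its squared norm is $(1+\tau z/V)^2+\tau^2\ge1/4$. If $\psi$ is the signed angle of rotation, then $\theta_{t+1}=\theta\cos\psi+U\sin\psi$. Hence
\begin{equation}\label{eq:rot}
\theta_{t+1}^2-\theta^2=-(\theta^2-U^2)\sin^2\psi+2\theta U\sin\psi\cos\psi,\qquad\theta_{t+1}^2\le\theta^2+U^2 .
\end{equation}

The norm stays in $[d^{-10},d^{14}]$ up to time $\min\{T,t_*\}$. For the upper bound, there are at most $d^{5/2}$ steps, and each adds $O(d^{21/2})$. For the lower bound, we always have $\|\w_{t+1}\|\ge\|\w_t\|/4$. Moreover, if $\|\w_t\|\le1/d$, then $|\Omega|\ge1/3$, and so $\|\w_{t+1}\|\ge\alpha_t|\Omega|V\ge d^{-10}$.

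If $\theta^2<\Lambda^{-6}/4$, Eq.~\eqref{eq:rot} gives $Y_{t+1}\le d^{14}e^{\Lambda^2/3}$. Now suppose that $\Lambda^{-6}/4\le\theta^2\le\Lambda^{-6}$, and set
\[
g=2\Lambda^8\theta U+z/V,\qquad\text{so that}\quad|g|\le C\Lambda^6/\sqrt d .
\]
If $|\tau|>1/2$, then $\sin^2\psi\ge1/6$, and $\log(Y_{t+1}/Y_t)\le C\Lambda-c\Lambda^2$. If $|\tau|\le1/2$, then
\[
\sin^2\psi\ge\tau^2/2,\qquad\sin\psi\cos\psi=\tau+O(\tau^2),\qquad\log\frac{\|\w_{t+1}\|}{\|\w_t\|}\le\frac{\tau z}V+\tau^2 .
\]
In that case $\log(Y_{t+1}/Y_t)\le\tau g-c\Lambda^2\tau^2$. For large $d$ we conclude that
\begin{equation}\label{eq:ratio}
\frac{Y_{t+1}}{Y_t}\le\begin{cases}1+\tau g-\tau^2,&|\tau|\le1/2,\\1/2,&|\tau|>1/2.\end{cases}
\end{equation}

\noindent\emph{Step 4: the drift of the potential.}
We remain in the range $\Lambda^{-6}/4\le\theta^2\le\Lambda^{-6}$, and take expectations given the past. Let $\bar\alpha=\alpha_t\sqrt d/R$. We always have $|\tau|\le C_1\bar\alpha$ for a constant $C_1$. With probability at least $1/4$ we have $yz\le0$, and then $|\tau|\ge\bar\alpha/3$.

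Suppose first that $C_1\bar\alpha>1/2$. By Eq.~\eqref{eq:ratio}, the ratio is always at most $1+g^2/4=1+o(1)$. It is at most $1-c$ with probability at least $1/4$. So its mean is at most $1$.

Suppose next that $C_1\bar\alpha\le1/2$. The average of $\tau$ over the two labels is
\[
\bar\tau=-\alpha_tV\,\Phi_S'(\|\w_t\|z)/R .
\]
This is a function of $(z,V)$. Since $\Phi_S$ is even and convex, $\bar\tau z\le0$. By Eq.~\eqref{eq:cond},
\[
\E[g\mid z,V]=\frac zV\big(1+O(\Lambda^{-2})\big).
\]
Therefore $\E[\bar\tau g]\le0$. The label probabilities differ from $1/2$ by at most $\beta/2$, so $\E[\tau g]\le C\beta\bar\alpha\Lambda^6/\sqrt d$. Also $\E\tau^2\ge\bar\alpha^2/36$. Maximizing over $\bar\alpha$, the mean of the ratio is at most $1+C\beta^2\Lambda^{12}/d$.

In all cases, for $t<t_*$,
\[
\E[Y_{t+1}\mid\text{past}]\le\big(1+C\beta^2\Lambda^{12}/d\big)Y_t+d^{14}e^{\Lambda^2/3}.
\]
By the choice of $T$, this gives $\E Y_{\min\{T,t_*\}}\le\exp(\Lambda^2/3+C\Lambda)$. If $t_*\le T$, then $Y_{t_*}\ge d^{-10}e^{\Lambda^2}$. By Markov's inequality this event has probability $o(1/d)$.
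\end{proof}

\subsection{The Low-Degree Threshold}
We now ask whether a different algorithm could use fewer examples. An \emph{estimator of degree $D$} is a map $f$ from $m$ examples to $\R^d$ that is a polynomial of degree at most $D$ in the entries of $\x_1,\dots,\x_m$. Its dependence on the labels is arbitrary, and it is not limited to one pass. Failure of such estimators is a standard form of evidence for computational hardness \cite{sw}.

\begin{theorem}[Low-degree lower bound]\label{th:ld}
Let $P=\I$, $d\ge2$, $\beta\in[0,1)$, and let $\vv$ be uniform on the unit sphere. For $D\ge1$, put
\[
K=\sqrt{D/(1-\mu^2)},\qquad\vartheta=\max\big\{\beta^{1/3},\,2\sqrt D\,d^{-1/4}\big\}.
\]
Suppose that $K\vartheta\le1/2$ and $m\le d/(48^2K^8\vartheta^4)$. Then every estimator $f$ of degree $D$ satisfies
\[
\E\ip f\vv\le\vartheta\,\big(\E\|f\|^2\big)^{1/2}.
\]
\end{theorem}

\begin{proof}
Let $\bm u_i=y_i\x_i$ and $\epsilon_i=y_iy_i^\star$. Then $\E\epsilon_i=\beta$. Given $\vv$ and the $\epsilon_i$, the $\bm u_i$ are independent with
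\begin{equation}\label{eq:law}
\bm u_i\sim\mathcal N\big(\mu\epsilon_i\vv,\ \I-\mu^2\vv\vv^T\big).
\end{equation}
The labels are independent of $(\vv,\bm u_1,\dots,\bm u_m)$. By conditioning on them and applying Jensen's inequality, we may assume that $f$ is a polynomial in the $\bm u_i$ alone.

We prove a statement about tensors of all orders. For a polynomial $f$ with values in $(\R^d)^{\otimes k}$, write
\[
\mathcal C(f)=\E\ip f{\vv^{\otimes k}},\qquad\|f\|_2=(\E\|f\|^2)^{1/2}.
\]
The claim is that
\begin{equation}\label{eq:claim}
|\mathcal C(f)|\le\vartheta^k\|f\|_2\qquad\text{whenever }\deg f\le D\text{ and }k+\deg f\le D+1 .
\end{equation}
The theorem is the case $k=1$.

\medskip\noindent\emph{Step 1: differentiating in $\vv$.}
Eq.~\eqref{eq:law} defines a distribution for every $\|\vv\|<1/\mu$. Let $\E_{\vv}$ denote expectation under it, averaged over the $\epsilon_i$. Then
\[
\E_{\vv}\exp\sum_i\ip{\bm t_i}{\bm u_i}=\exp\sum_i\Big(\tfrac12\|\bm t_i\|^2+\mathcal K(\ip{\bm t_i}\vv)\Big),
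\]
where $\mathcal K(t)=\log(\cosh\mu t+\beta\sinh\mu t)-\mu^2t^2/2$. Expand
\[
\mathcal K'(t)=\mu\tanh(\mu t+\artanh\beta)-\mu^2t=\sum_{j\ge0}b_jt^j .
\]
The first coefficients are $b_0=\mu\beta$, $b_1=-\mu^2\beta^2$ and $b_2=-\mu^3\beta(1-\beta^2)$. On the strip $|\operatorname{Im}t|\le1$ we have $|\tanh t|\le\tan1<2$. By Cauchy's estimate,
\begin{equation}\label{eq:b}
|b_j|\le\beta\quad(j\le2),\qquad|b_j|\le2\quad(j\ge3).
\end{equation}
Taking the gradient in $\vv$ multiplies the generating function by $\sum_i\mathcal K'(\ip{\bm t_i}\vv)\,\bm t_i$. Let $\nabla_i$ be the gradient in $\bm u_i$. Comparing Taylor coefficients in the $\bm t_i$ shows that, for every polynomial $f$,
\begin{equation}\label{eq:diff}
\nabla_{\vv}\E_{\vv}f=\sum_{j\ge0}b_j\,\E_{\vv}\sum_{i=1}^m(\vv\cdot\nabla_i)^j\nabla_if .
\end{equation}
The sum over $j$ is finite.

\medskip\noindent\emph{Step 2: a recursion.}
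Let $f$ have order $k\ge1$. Symmetrizing $f$ preserves $\mathcal C(f)$ and increases neither its norm nor its degree, so we assume that $f$ is symmetric. Define
\[
f_j=\sum_{i=1}^m\nabla_i^{\otimes(j+1)}f .
\]
It has order $k+j+1$ and degree at most $\deg f-j-1$. Let $\tr f$ be the contraction of two indices of $f$. Let $\tr f_j$ be the contraction of one index of $f$ with one derivative index.

For a smooth vector field $\bm q$, the divergence theorem on the sphere states that
\[
(d-1)\,\E\ip\vv{\bm q(\vv)}=\E\big[\operatorname{div}\bm q-\vv^T(\nabla\bm q)\vv\big].
\]
Apply it to $\bm q(\vv)=(\E_{\vv}f)[\,\cdot\,,\vv,\dots,\vv]$. The left side is $(d-1)\mathcal C(f)$. On the right, differentiating the $k-1$ explicit copies of $\vv$ contributes $(k-1)(\mathcal C(\tr f)-\mathcal C(f))$. The derivative of $\E_{\vv}f$ is given by Eq.~\eqref{eq:diff}. Hence
\begin{equation}\label{eq:rec}
(d+k-2)\,\mathcal C(f)=(k-1)\,\mathcal C(\tr f)+\sum_{j\ge0}b_j\big(\mathcal C(\tr f_j)-\mathcal C(f_j)\big),
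\end{equation}
where the first term on the right is absent if $k=1$.

\medskip\noindent\emph{Step 3: norms.}
A contraction increases the norm by a factor of at most $\sqrt d$. Under a standard Gaussian measure, the Hermite expansion gives $\E\|\nabla p\|^2\le D\,\E p^2$ for every polynomial $p$ of degree at most $D$. Given $\vv$ and the $\epsilon_i$, the data are Gaussian with covariance at least $(1-\mu^2)\I$. Thus $\|\nabla p\|_2\le K\|p\|_2$, where $\nabla$ is the gradient in all the data. Iterating this entrywise and applying the Cauchy--Schwarz inequality to the sum over $i$ gives
\[
\|f_j\|_2\le\sqrt m\,\|\nabla^{\otimes(j+1)}f\|_2\le\sqrt m\,K^{j+1}\|f\|_2 .
\]

\noindent\emph{Step 4: induction.}
We prove Eq.~\eqref{eq:claim} by induction on the degree and, for each degree, on the order. For $k=0$ it is the Cauchy--Schwarz inequality. Let $k\ge1$. Every nonzero polynomial on the right of Eq.~\eqref{eq:rec} has smaller degree than $f$, or the same degree and smaller order. None has a larger sum of order and degree, so the hypothesis applies to each. Using $k-1\le D$, $d+k-2\ge d/2$ and $\vartheta\le1$, we obtain
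\[
|\mathcal C(f)|\le\vartheta^k\|f\|_2\Big(\frac{2D}{\sqrt d\,\vartheta^2}+4\sqrt{\frac md}\,\frac K\vartheta\sum_{j\ge0}|b_j|(K\vartheta)^j\Big).
\]
The first term in parentheses is at most $1/2$ by the definition of $\vartheta$. By Eq.~\eqref{eq:b}, the series is at most $2\beta+4K^3\vartheta^3\le6K^3\vartheta^3$. So the second term is at most $24\sqrt{m/d}\,K^4\vartheta^2\le1/2$. This proves Eq.~\eqref{eq:claim}.
\end{proof}

\begin{corollary}\label{cor}
Fix $\mu$ and $b\in(0,3/4]$. Let $\beta=d^{-b}$ and $P=\I$, let $\vv$ be uniform on the sphere, and let $d\to\infty$.
\begin{enumerate}
\item For every fixed $\gamma\in(1/2,1)$, Algorithm~\ref{alg} can be tuned to reach error $\err_*+o(1)$ from $O(d^{1+4b/3})$ examples, with probability tending to one.
\item For $\gamma\le1/2$, every tuning allowed in Theorem~\ref{th:sam} has error $1/2+o(1)$ throughout the first $d^{1+2b}/\log^{11}d$ examples, with probability tending to one.
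\item For every $\delta>0$ there is $c>0$ such that, given at most $d^{1+4b/3-\delta}$ examples, every estimator of degree at most $d^c$ satisfies $\E\ip f\vv\le o(1)\,(\E\|f\|^2)^{1/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), choose $s$ with $\cosh s>1/(2\gamma-1)$ in Theorem~\ref{th:upper}. Part (2) is Theorem~\ref{th:sam}. For (3), note that $\vartheta\le2\sqrt D\,d^{-b/3}$. Thus Theorem~\ref{th:ld} applies for large $d$ whenever $c<\min\{\delta/6,b/3\}$.
\end{proof}

\section{Conclusion}
For one-pass logistic regression on a two-component Gaussian mixture with very noisy labels, the weight on sharpness changes the sample exponent. Above the boundary $(2\gamma-1)\cosh s=1$, the sharpness term extracts information from the clusters, and WSAM needs only $O(d\beta^{-4/3})$ examples. Below it, where SAM lies at every radius, whitened inputs require $d\beta^{-2}$ examples up to logarithms. Low-degree estimators cannot improve the exponent attained by WSAM.

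Theorems~\ref{th:upper} and~\ref{th:sam} are asymptotic in $d$ and concern linear models, batch size one, and plain SGD. They do not cover momentum, repeated passes, or perturbations shared within a mini-batch. In particular, they do not establish that this mechanism explains the deep-network experiments in \cite{wsam}. Theorem~\ref{th:ld} is unconditional for polynomial estimators, but it is only evidence about general polynomial-time algorithms.

\end{document}
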